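\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bV}{\bm{V}}
\newcommand{\sqA}{\bm{A}^{1/2}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}

\title{Multitask Online Mirror Descent by Completing Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the general regret bound for Multitask
Online Mirror Descent (MT-OMD), due to Cesa-Bianchi, Laforgue, Paudice, and Pontil.
The known proof builds a norm on the joint space of the $N$ tasks, verifies strong
convexity through Hessians, computes the dual norm by Fenchel conjugation, and then
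invokes the regret theorem for mirror descent. We observe instead that the function
minimized at each round, once shifted by a constant, dominates a sum of $N$ squares.
Evaluating this function at the comparator gives the theorem, with the same constants,
for every interaction matrix and for both constant and nonincreasing learning rates.
We also make precise where the regularizer must be strongly convex, and recover the
rate $\sqrt{1+\sigma^2(N-1)}\sqrt{T}$ for $T$ rounds and task variance $\sigma^2$.
\end{abstract}

\section{Introduction}

Learners with related tasks can save data by sharing what they observe
\citep{caruana1997}. In online convex optimization, $N$ learners who share nothing pay
a total regret of order $\sqrt{NT}$ over $T$ rounds. \citet{cesa2022} reduced this to
$\sqrt{1+\sigma^2(N-1)}\sqrt{T}$ for tasks of variance $\sigma^2$, in Euclidean as
well as non-Euclidean geometries. Their algorithm, MT-OMD, is a version of Online
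Mirror Descent (OMD) in which the $N$ models are mixed by the square root of a matrix
$A$ before the regularizer is applied. Their rates rest on one central result, their
Theorem~1, which shows that mixing multiplies the gradient term of the regret by
$\max_i A^{-1}_{ii}$.

The original proof casts MT-OMD as an instance of the standard OMD theorem. That
theorem asks for a norm in which the regularizer is strongly convex, and for the dual
of that norm. Most of the work goes into supplying these two objects on the joint space
of all tasks, although neither appears in the algorithm or in the bound.

In this work, we prove the theorem without them. The prediction of the active agent is
a linear combination of the mixed models, and the regularizer is a sum over the same
mixed models. The objective of the update is therefore a sum of $N$ terms, and we
complete the square in each. The constants this requires add up to exactly the gradient
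term of the bound. Apart from definitions, the proof uses only that squares are
nonnegative and that a function cannot have a negative slope when leaving a minimizer.
Section~\ref{sec:setting} recalls the problem and the algorithm.
Section~\ref{sec:regret} states the theorem and the resulting rates, which are proved
in Appendix~\ref{apx:proofs}. Appendix~\ref{apx:comparison} compares the two proofs
step by step.

\medskip\noindent\textbf{Related work.}
Interaction matrices come from \citet{evgeniou2005}, and entered online learning with
the multitask Perceptron of \citet{cavallanti2010}. \citet{kakade2012} treat multitask
problems through matrix norms and their duals. Later uses of interaction matrices
include \citet{laforgue2022} and \citet{achddou2024} for multitask learning, and
\citet{jacobsen2024} for dynamic regret. The shortest argument among these is that of
\citet[Section~2]{laforgue2022}. It covers the Euclidean regularizer only, and inserts
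a pair of dual Mahalanobis norms into the standard bound for
Follow-the-Regularized-Leader. For general regularizers, we know of no proof other than
the original one.

Several ideas below are not ours. The change of variables by $A^{1/2}$ and the identity
$\sum_j (A^{-1/2}_{ij})^2=A^{-1}_{ii}$ both appear in \citet{cesa2022}. Completing a
square and telescoping are familiar from single-task mirror descent
\citep{beck2003,orabona2019}. Our second step reproves the three-point inequality of
\citet{chen1993}. That mirror descent can be analyzed without a norm, by assuming an
inequality between subgradients and the divergence, is known from \citet{teboulle2018}
and \citet{lu2019}; see \citet{zhou2020} for the online case. Our contribution is to
see that for MT-OMD such an inequality is a sum of squares, which makes both lemmas of
the original proof unnecessary.

\section{Multitask Online Learning}
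\label{sec:setting}

This section fixes the setting, which is that of \citet{cesa2022}.

\paragraph{Problem formulation.}
There are $N$ agents and a convex set $V\subset\R^d$. Bold letters denote vectors of
$\R^{Nd}$, with blocks $\bx^{(1)},\dots,\bx^{(N)}\in\R^d$, and $\bV=V^N$. The learner
holds $\bx_t\in\bV$ at round $t$. An adversary picks an agent $i_t$ and a proper convex
loss $\ell_t$. The agent plays $x_t=\bx_t^{(i_t)}$ and receives
$g_t\in\partial\ell_t(x_t)$. The regret against $\bu\in\bV$ is
\[
R_T(\bu)=\sum_{t=1}^T\Big(\ell_t(x_t)-\ell_t\big(\bu^{(i_t)}\big)\Big).
\]

\paragraph{Reminders on regularizers.}
Fix a norm $\|\cdot\|$ on $\R^d$ and let
$\|g\|_\star=\sup_{\|z\|\le1}\langle g,z\rangle$. A convex function
$\psi\colon\R^d\to\R\cup\{+\infty\}$ has Bregman divergence
$B_\psi(z,y)=\psi(z)-\psi(y)-\langle\nabla\psi(y),z-y\rangle$. By a gradient at
$y\in\dom\psi$ we mean a vector such that, for every $z\in\dom\psi$, the right
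derivative of $s\mapsto\psi(y+s(z-y))$ at $0$ is $\langle\nabla\psi(y),z-y\rangle$.
This includes the usual gradient, and also makes sense on the simplex. If $\psi$ is
$\lambda$-strongly convex on a convex set $S$, with $\lambda>0$, then
\begin{equation}\label{eq:sc}
B_\psi(z,y)\ge\frac{\lambda}{2}\|z-y\|^2
\qquad\text{for all $y,z\in S$ such that $\nabla\psi(y)$ exists.}
\end{equation}
We use strong convexity in this form only.

\paragraph{The multitask algorithm.}
Let $A\in\R^{N\times N}$ be symmetric positive definite, and write $A^r_{ij}$ for the
entries of $A^r$. Let $\bm{A}=A\otimes I_d$, so that
$(\sqA\bx)^{(j)}=\sum_i A^{1/2}_{ji}\bx^{(i)}$. The multitask regularizer and its
divergence are
\[
\Psi(\bx)=\sum_{j=1}^N\psi\big((\sqA\bx)^{(j)}\big),
\qquad
B(\bx,\bx')=\sum_{j=1}^N B_\psi\big((\sqA\bx)^{(j)},(\sqA\bx')^{(j)}\big).
\]
\citet{cesa2022} write $B_{\bm\psi}(\sqA\bx,\sqA\bx')$ for the latter. Given
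$\bx_1\in\bV$ and learning rates $\eta_t>0$, MT-OMD sets
\begin{equation}\label{eq:update}
\bx_{t+1}=\argmin_{\bx\in\bV}\ \eta_t\big\langle g_t,\bx^{(i_t)}\big\rangle+B(\bx,\bx_t).
\end{equation}
As in the original statement, we consider runs in which this rule makes sense: the
iterates $\bx_1,\dots,\bx_T$ exist, and so do the gradients defining $B(\cdot,\bx_t)$.
The rule evaluates $\psi$ on the convex sets
\[
V_j=\big\{(\sqA\bx)^{(j)}\colon\bx\in\bV\big\},\qquad j\le N,
\]
all of which equal $V$ when $A=I_N$.

\section{Regret Analysis}
\label{sec:regret}

We first state the general bound, and then specialize it to three families of
regularizers. Complete proofs are in Appendix~\ref{apx:proofs}.

\begin{theorem}[{\citealp[Theorem~1]{cesa2022}}]\label{thm:main}
Let $A$ be symmetric positive definite, and let $\psi$ be $\lambda$-strongly convex
with respect to $\|\cdot\|$ on each $V_j$. For all $\bx_1,\bu\in\bV$, MT-OMD with a
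constant learning rate $\eta$ satisfies
\begin{equation}\label{eq:constant}
R_T(\bu)\le\frac{B(\bu,\bx_1)}{\eta}
+\max_{i\le N}A^{-1}_{ii}\ \frac{\eta}{2\lambda}\sum_{t=1}^T\|g_t\|_\star^2,
\end{equation}
and MT-OMD with nonincreasing learning rates satisfies
\begin{equation}\label{eq:varying}
R_T(\bu)\le\max_{t\le T}\frac{B(\bu,\bx_t)}{\eta_T}
+\max_{i\le N}A^{-1}_{ii}\ \frac{1}{2\lambda}\sum_{t=1}^T\eta_t\|g_t\|_\star^2.
\end{equation}
\end{theorem}

\noindent\textit{Proof sketch.}
Adding a suitable constant to the objective in \eqref{eq:update} gives a function $F_t$
that dominates a sum of squares. Since $F_t$ is nonnegative, is minimized at
$\bx_{t+1}$, and differs from $\Psi$ by an affine function, we have
$F_t(\bu)\ge B(\bu,\bx_{t+1})$. These inequalities telescope.\qed

\medskip
The hypothesis holds for every $A$ if $\psi$ is strongly convex on $\R^d$. It also
holds for every $A$ if $\psi$ is strongly convex on $V$ and set to $+\infty$ elsewhere.
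These are the two situations treated by \citet{cesa2022}. Their printed statement says
only ``on $V$'', but their proof uses strong convexity at the blocks of $\sqA\bx$, that
is, on the $V_j$. Remark~\ref{rmk:domain} shows that the bounds can fail if nothing but
convexity is assumed outside $V$.

The next three propositions recover the rates of \citet{cesa2022} and follow their
choice of parameters. In all three, $N\ge2$, $V$ is closed, $\|g_t\|_\star\le L_g$ for
all $t$, and
\[
\rho=1+\sigma^2(N-1),\qquad
A=A(b)=I_N+b\,\big(I_N-\bm{1}\bm{1}^\top/N\big),\qquad
\bx_1=[x^*,\dots,x^*],
\]
where $b\ge0$ and $x^*\in V$ are specified in each case.

\subsection{Multitask Online Gradient Descent}

Let $D=\sup_{x\in V}\|x\|\in(0,\infty)$ and $\bar{\bu}=\frac1N\sum_i\bu^{(i)}$. The
comparators of variance at most $\sigma^2D^2$ form the set
\[
\bV_{\|\cdot\|,\sigma}=\Big\{\bu\in\bV\colon
\frac{1}{N-1}\sum_{i=1}^N\big\|\bu^{(i)}-\bar{\bu}\big\|^2\le\sigma^2D^2\Big\}.
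\]

\begin{proposition}\label{prop:ogd}
Take $\|\cdot\|=\|\cdot\|_2$, $\psi=\frac12\|\cdot\|_2^2$, $b=N$, and
$\eta=\frac{D}{L_g}\sqrt{N(N+1)\rho/(2T)}$. Let $x^*$ be a point of least norm in $V$,
so that $x^*=0$ if $0\in V$. Then every $\bu\in\bV_{\|\cdot\|_2,\sigma}$ satisfies
\[
R_T(\bu)\le DL_g\sqrt{1+\sigma^2(N-1)}\sqrt{2T}.
\]
\end{proposition}

\subsection{Norm Regularizers}

For other norms, the triangle inequality replaces orthogonality, at the price of a
factor $2$.

\begin{proposition}\label{prop:norms}
Let $\psi=\frac12\|\cdot\|^2$ be differentiable and $\lambda$-strongly convex on $\R^d$
with respect to $\|\cdot\|$. Take $b=N$, $x^*$ of least norm in $V$, and
$\eta=\frac{D}{L_g}\sqrt{\lambda N(N+1)\rho/(2T)}$. Then every
$\bu\in\bV_{\|\cdot\|,\sigma}$ satisfies
\[
R_T(\bu)\le DL_g\sqrt{1+\sigma^2(N-1)}\sqrt{8T/\lambda}.
\]
\end{proposition}

\subsection{Regularizers on the Simplex}

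Let $V=\Delta$ be the probability simplex and $0<\sigma\le1$. Here the comparators of
small variance form the set $\bm{\Delta}_\sigma$ of all $\bu\in\Delta^N$ such that
$\min_i\bu^{(i)}_k\ge(1-\sigma)\max_i\bu^{(i)}_k$ for every coordinate $k\le d$.

\begin{proposition}\label{prop:simplex}
Let $\psi$ be $\lambda$-strongly convex on $\Delta$ and $+\infty$ elsewhere, and
suppose that $B_\psi(\cdot,x^*)\le C$ on $\Delta$. Take $b=\sigma^{-2}-1$ and
$\eta=\frac{N}{L_g}\sqrt{2\lambda C/(\rho T)}$. Then every $\bu\in\bm{\Delta}_\sigma$
satisfies
\[
R_T(\bu)\le L_g\sqrt{1+\sigma^2(N-1)}\sqrt{2CT/\lambda}.
\]
\end{proposition}

\subsection{Additional Remarks}

Two comments complete the picture, one on the hypothesis of Theorem~\ref{thm:main} and
one on its conclusion.

\begin{remark}[Where strong convexity is needed]\label{rmk:domain}
Let $d=1$, $N=2$, and $V=[-1,1]$. Let $\psi(x)=x^2/2$ on $V$ and $\psi(x)=|x|-1/2$
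elsewhere. This function is convex, differentiable, and $1$-strongly convex on $V$.
Take $A=A(3)$, $\bx_1=(1,-1)$, and $\bu=(1/2,-1/2)$. Then $A^{-1}_{ii}=5/8$,
$\sqA\bx_1=(2,-2)$, and $\sqA\bu=(1,-1)$, so $B(\bu,\bx_1)=0$. With $T=1$, $i_1=1$,
$\ell_1(x)=x$, and $\eta=1$, the regret is $1/2$, whereas the right-hand side of
\eqref{eq:constant} is $5/16$.
\end{remark}

\begin{remark}[What the proof gives in addition]
The proof yields \eqref{eq:master} below, which holds for arbitrary positive learning
rates and charges round $t$ with $A^{-1}_{i_ti_t}$ instead of the largest diagonal
entry. It also applies unchanged when $\bV$ is replaced by a convex subset containing
$\bx_1$ and $\bu$. It therefore covers the variant of MT-OMD that projects onto
$\bV_{\|\cdot\|,\sigma}$.
\end{remark}

\section{Conclusion}

The regret bound for MT-OMD follows from completing one square per task. The factor
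$A^{-1}_{ii}$ is the sum of the squared weights with which agent $i$ combines the mixed
models, and no norm on the joint space is needed to find it. We did not revisit the
lower bound or the adaptation to an unknown variance in \citet{cesa2022}, which are
separate results.

\appendix

\section{Technical Proofs}
\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We may assume $\Psi(\bu)<\infty$, since otherwise both bounds are infinite. Constants do
not affect \eqref{eq:update}, so $\bx_{t+1}$ minimizes over $\bV$ the function
\[
F_t(\bx)=B(\bx,\bx_t)+\eta_t\big\langle g_t,\bx^{(i_t)}-x_t\big\rangle
+\frac{\eta_t^2}{2\lambda}A^{-1}_{i_ti_t}\|g_t\|_\star^2 .
\]

\paragraph{Step 1: $F_t$ is nonnegative.}
For $\bx\in\bV$, let $\delta_j=\big(\sqA(\bx-\bx_t)\big)^{(j)}$ and
$a_j=A^{-1/2}_{i_tj}$. Then $\bx^{(i_t)}-x_t=\sum_ja_j\delta_j$, and
$A^{-1}_{i_ti_t}=\sum_ja_j^2$ by symmetry of $A^{-1/2}$. By \eqref{eq:sc},
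\begin{equation}\label{eq:squares}
F_t(\bx)\ge\sum_{j=1}^N\Big(\frac{\lambda}{2}\|\delta_j\|^2
+\eta_ta_j\langle g_t,\delta_j\rangle
+\frac{\eta_t^2a_j^2}{2\lambda}\|g_t\|_\star^2\Big)
\ge\frac{1}{2\lambda}\sum_{j=1}^N
\big(\lambda\|\delta_j\|-\eta_t|a_j|\,\|g_t\|_\star\big)^2\ge0 .
\end{equation}

\paragraph{Step 2: $F_t(\bu)\ge B(\bu,\bx_{t+1})$ for $t<T$.}
Each of $F_t$ and $B(\cdot,\bx_{t+1})$ is $\Psi$ plus an affine function. Their
difference is therefore affine on the segment from $\bx_{t+1}$ to $\bu$, which lies in
$\bV\cap\dom\Psi$. Along this segment, $B(\cdot,\bx_{t+1})$ starts with value and slope
zero. The function $F_t$ starts with a nonnegative value by Step~1, and with a
nonnegative slope because $\bx_{t+1}$ minimizes it. Hence the difference is nonnegative
at $\bu$.

\paragraph{Step 3: summing.}
Write $B_t=B(\bu,\bx_t)$ for $t\le T$, and set $B_{T+1}=0$ and $1/\eta_0=0$. We have
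$F_t(\bu)\ge B_{t+1}$, by Step~2 if $t<T$ and by Step~1 if $t=T$. As $g_t$ is a
subgradient, this gives
\[
\ell_t(x_t)-\ell_t\big(\bu^{(i_t)}\big)
\le\big\langle g_t,x_t-\bu^{(i_t)}\big\rangle
\le\frac{B_t-B_{t+1}}{\eta_t}+\frac{\eta_t}{2\lambda}A^{-1}_{i_ti_t}\|g_t\|_\star^2 .
\]
Summing over $t$, we obtain
\begin{equation}\label{eq:master}
R_T(\bu)\le\sum_{t=1}^T\Big(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Big)B_t
+\frac{1}{2\lambda}\sum_{t=1}^T\eta_tA^{-1}_{i_ti_t}\|g_t\|_\star^2 .
\end{equation}
For a constant rate, the first sum equals $B_1/\eta$, which proves \eqref{eq:constant}.
For nonincreasing rates, its weights are nonnegative and add up to $1/\eta_T$, which
proves \eqref{eq:varying}.\qed

\subsection{Proof of Propositions~\ref{prop:ogd} and~\ref{prop:norms}}

The matrix $A(b)$ has eigenvalue $1$ on $\bm 1$ and $1+b$ on its orthogonal complement.
Hence $\sqA\bx_1=\bx_1$, and
\begin{equation}\label{eq:clique}
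v_j:=(\sqA\bu)^{(j)}=\bar{\bu}+\sqrt{1+b}\,\big(\bu^{(j)}-\bar{\bu}\big),
\qquad
A^{-1}_{ii}=\frac1N\Big(1+\frac{N-1}{1+b}\Big).
\end{equation}
The $v_j$ average to $\bar{\bu}\in V$, and $x^*$ minimizes $\psi\ge0$ over $V$, so
\[
B(\bu,\bx_1)=\sum_j\psi(v_j)-N\psi(x^*)
-N\langle\nabla\psi(x^*),\bar{\bu}-x^*\rangle\le\frac12\sum_j\|v_j\|^2 .
\]
For $b=N$ we have $A^{-1}_{ii}=2/(N+1)$, and \eqref{eq:constant} yields
\begin{equation}\label{eq:tradeoff}
R_T(\bu)\le\frac{1}{2\eta}\sum_j\|v_j\|^2+\frac{\eta TL_g^2}{\lambda(N+1)} .
\end{equation}
In the Euclidean case, $\lambda=1$ and
\[
\sum_j\|v_j\|_2^2=\bu^\top\bm{A}\bu
=\sum_j\big\|\bu^{(j)}\big\|_2^2+N\sum_j\big\|\bu^{(j)}-\bar{\bu}\big\|_2^2
\le ND^2\rho .
\]
With the stated $\eta$, each term of \eqref{eq:tradeoff} is at most
$\frac12DL_g\sqrt{2\rho TN/(N+1)}$. This proves Proposition~\ref{prop:ogd}.

For a general norm, the inequality $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ gives
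\[
\sum_j\|v_j\|^2\le2ND^2+2(N+1)(N-1)\sigma^2D^2\le2(N+1)D^2\rho .
\]
With the stated $\eta$, the right-hand side of \eqref{eq:tradeoff} is at most
\[
DL_g\sqrt{2\rho T/\lambda}\,
\bigg(\sqrt{\frac{N+1}{N}}+\frac12\sqrt{\frac{N}{N+1}}\bigg)
\le DL_g\sqrt{8\rho T/\lambda} .
\]
This proves Proposition~\ref{prop:norms}.\qed

\subsection{Proof of Proposition~\ref{prop:simplex}}

For $1+b=\sigma^{-2}$, \eqref{eq:clique} reads
$v_j=\big(\bu^{(j)}-(1-\sigma)\bar{\bu}\big)/\sigma$ and $A^{-1}_{ii}=\rho/N$. The
coordinates of $v_j$ sum to $1$, and they are nonnegative because
$\bu\in\bm{\Delta}_\sigma$. Thus $v_j\in\Delta$, and
$B(\bu,\bx_1)=\sum_jB_\psi(v_j,x^*)\le NC$. By \eqref{eq:constant},
\[
R_T(\bu)\le\frac{NC}{\eta}+\frac{\eta\rho TL_g^2}{2\lambda N}
=L_g\sqrt{2C\rho T/\lambda},
\]
as claimed.\qed

\section{Technical Comparison to \citet{cesa2022}}
\label{apx:comparison}

The table lists the steps of the original proof, found in Appendix~A.1 of that paper,
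and what becomes of each.

\begin{center}
\begin{tabular}{p{0.58\textwidth}p{0.33\textwidth}}
\toprule
\textbf{Original proof} & \textbf{Present proof}\\
\midrule
Define mixed norms on $\R^{Nd}$ and their Mahalanobis versions & Not needed\\[2pt]
Prove that $\Psi$ is strongly convex in such a norm, by computing its Hessian
(first lemma) & Only the hypothesis \eqref{eq:sc} on $\psi$ is used\\[2pt]
Import the identity $(\frac12\|\cdot\|^2)^\star=\frac12\|\cdot\|_\star^2$, and find the
dual norm by two Fenchel conjugations (second lemma) & Not needed\\[2pt]
Lift $g_t$ to $\R^{Nd}$ and evaluate its dual norm &
Only $\sum_ja_j^2=A^{-1}_{i_ti_t}$ remains\\[2pt]
Import the two OMD regret bounds of \citet{orabona2019} &
Steps 1--3, proved in full\\
\bottomrule
\end{tabular}
\end{center}

The theorem imported in the last row is itself proved by completing a square, using
optimality, and telescoping. For $N=1$ and $A=1$, Steps~1--3 are a proof of that
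theorem, and the general case adds only the sum over $j$ in \eqref{eq:squares}. Our
whole argument is thus about as long as the one the original proof cites, and the work
of the first three rows disappears. Applying the OMD theorem in the variables $\sqA\bx$
would not achieve this, as it would still require a mixed norm and its dual.

Avoiding Hessians also removes an implicit assumption. The original proof of the first
lemma differentiates $\psi$ twice. For $\psi=\frac12\|\cdot\|_p^2$ with $1<p<2$, one of
the intended applications, this is not possible at nonzero points having a zero
coordinate. Steps~1--3 use only the gradients of $\psi$ that define the divergences
$B(\cdot,\bx_t)$.

\end{document}
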